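# Slow Langevin rethermalization of infrared-exact proposals in lattice φ⁴ theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generated lattice configurations are often corrected by supplying their infrared distribution and leaving the ultraviolet to exact local updates. In the free field, the cost of this repair is set by the slowest mode that was not supplied. We show that this fails in φ⁴ theory with Langevin updates, for every quartic coupling $\lambda>0$ and every dimension $d$. Throughout the symmetric phase, and for any fixed cutoff $\Lambda^2<3d$, we construct proposals in which the modes with $\hat k\le\Lambda$ have exactly the target joint distribution. Their relative propagator errors and their relative entropy per site vanish as the volume $V$ grows. Their susceptibility nevertheless needs a time $\frac{\tau}{2}\log V+O(\log\log V)$ to settle, where $\tau$ is the exponential autocorrelation time of the zero mode. The worst possible start needs the same time. Relaxing these proposals for a fixed, sufficiently long time before a Metropolis test on the magnetization reduces its acceptance rate to $\exp[-V/(\log V)^{O(1)}]$ or less. We also prove a sum rule that holds at criticality as well: to first order in a particular quasi-local ultraviolet error, the time-integrated bias of every polynomial infrared observable is proportional to its static response to the bare mass.

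## I. INTRODUCTION

Several approaches to sampling lattice field theories treat long and short distances by different means. A coarse ensemble or a generative model provides a configuration, and exact updates at the target action then rethermalize it [1–3]. For inverse blocking, numerical tests indicate that short-distance errors disappear quickly while a mistuned relevant coupling does not [2].

Iso and Wang [4] made this division quantitative. Their composite chain accepts a proposal by a Metropolis test on a few collective variables and then applies exact local updates. In the free field, with hybrid Monte Carlo (HMC) updates, they prove that the tested zero mode stays exact. They also prove that, at fixed correlation length, bounded relative errors in the other mode variances are reduced to any given accuracy in a volume-independent number of updates.

In two-dimensional φ⁴ theory they observe a complication. While an ultraviolet error relaxes, the susceptibility dips, and the dip deepens with the lattice size. They explain it by a tadpole term and suggest relaxing the proposal before the test, or holding the tested variables fixed.

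This leaves two questions:

1. How much of the free-field relaxation bound survives interactions, even if the whole infrared distribution is supplied exactly?
2. What determines the size of the dip near the critical point?

For the first question, we construct proposals with an exact infrared distribution and an asymptotically exact propagator that relax, to leading order, as slowly as the worst start. The result concerns Langevin updates. It is nonperturbative and covers the whole symmetric phase. The same proposals defeat the first of the two remedies above.

For the second question, we exhibit a quasi-local ultraviolet error for which the area of the dip is, to first order in the error, proportional to the derivative of the susceptibility with respect to the bare mass.

The closest rigorous work we know is that of Lubetzky and Sly on the Ising chain. They determined the mixing time from all-plus, random and alternating initial conditions [5,6]. None of those starts reproduces a coarse-grained marginal of the interacting target. That constraint is the difficulty here, since the usual slow start has the wrong magnetization from the outset.

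Two ingredients are borrowed. A cubic force carries high-frequency perturbations to low frequencies through iterated commutators, a fact used by Eckmann and Hairer to prove uniqueness of the invariant measure for a Ginzburg–Landau equation with degenerate noise [7]. We turn this mechanism into a response identity with volume-independent consequences. Our upper bounds follow the hypercontractivity method of Refs. [8,9] and use the log-Sobolev inequality of Bauerschmidt and Dagallier [10]. The new results are the lower bound and the sum rule.

Section II sets up the chain. Section III derives the transfer from the ultraviolet to the zero mode, and Sec. IV determines the cost of rethermalization. Section V discusses implications and scope, and Sec. VI concludes. The proofs are in Appendix A.

## II. COMPOSITE CHAIN WITH LANGEVIN UPDATES

### A. Lattice setup

On a periodic lattice with $V=L^d$ sites, the target is $p=e^{-S}/Z$ with

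$$
S=\sum_x\Big[\kappa\sum_\mu(\phi_{x+\hat\mu}-\phi_x)^2+\tfrac12m^2\phi_x^2+\lambda\phi_x^4\Big],\qquad \kappa,\lambda>0,\quad m^2\in\mathbb R. \tag{1}
$$

The action of Ref. [4] corresponds to $m^2=2(1-2\lambda)-4d\kappa$. We write $\langle\cdot\rangle$ for averages and $\|\cdot\|_n$ for $L^n$ norms under $p$. Let

$$
X=\sum_x\phi_x,\qquad M=X/V,\qquad x_0=X/\sqrt V,\qquad \chi_0=\langle x_0^2\rangle .
$$

The propagator $G(k)$ is the mean square of the real orthonormal Fourier mode $x_k$, and $\hat k^2=\sum_\mu4\sin^2(k_\mu/2)$. The *symmetric phase* consists of the couplings at which $\sup_L\chi_0<\infty$.

The exact local update is the Langevin evolution

$$
d\phi=-\nabla S\,dt+\sqrt2\,dW,\qquad P_t=e^{t\mathcal L},\qquad \mathcal L=\sum_x\big[\partial_x^2-(\partial_xS)\,\partial_x\big], \tag{2}
$$

where $\partial_x=\partial/\partial\phi_x$. The time $t$ plays the role of $n_{\rm ref}$ in Ref. [4].

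The equilibrium response of the zero mode has the spectral representation

$$
R(t)=\langle\partial_yP_tX\rangle=-\frac{d}{dt}\langle x_0P_tx_0\rangle=\int e^{-\gamma t}\,\nu(d\gamma). \tag{3}
$$

Here $\nu$ is a probability measure, because $R(0)=1$. We define $1/\tau=\min\operatorname{supp}\nu$, so that $\tau$ is the exponential autocorrelation time of $M$ on the given lattice. Since $\chi_0=\int_0^\infty R\,dt\le\tau$, this time is subject to critical slowing down. At fixed couplings in the symmetric phase it is bounded in $L$.

Throughout, $L$ is large. Positive constants $c,C$ may depend on $d$, the couplings and the cutoff, but not on the volume or the time.

### B. Infrared-exact proposals

Fix a cutoff with $0\le\Lambda^2<3d$. Modes with $\hat k\le\Lambda$ are called infrared and the others ultraviolet. In two dimensions the cutoff may be arbitrarily close to the boundary of the set $\hat k^2>6$ used in the ultraviolet quench of Ref. [4].

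A proposal $q$ is *infrared-exact* if its infrared modes have the same joint distribution as under $p$. In terms of the overlap flow of Ref. [4], this says $D_2(\Lambda)=0$. A marginal test on any function of the infrared modes then accepts every proposal. The stationary distribution of the composite chain is therefore $qP_t$, and we denote its susceptibility by

$$
\chi_0(t)=\mathbb E_{qP_t}[x_0^2].
$$

In the free field every Fourier mode evolves autonomously. An infrared-exact proposal, Gaussian or not, stays infrared-exact, and $\chi_0(t)=\chi_0$ for all $t$.

## III. TRANSFER FROM THE ULTRAVIOLET TO THE ZERO MODE

### A. Triple commutator

For a lattice function $\psi$, let $\partial_\psi=\sum_x\psi_x\partial_x$. Its adjoint in $L^2(p)$ is $\partial_\psi^\dagger=-\partial_\psi+(\partial_\psi S)$. We write $\psi^3$ for the pointwise cube.

**Proposition 1 (Transfer identity).** *For any $\psi$ and any polynomial $u(\phi)$, put*

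$$
U_0=\big[3\mathcal L(\partial_\psi^\dagger)^2-3\partial_\psi^\dagger\mathcal L\partial_\psi^\dagger+(\partial_\psi^\dagger)^2\mathcal L\big]u,\qquad U_1=(\partial_\psi^\dagger)^2u. \tag{4}
$$

*Then*

$$
24\lambda\,\partial_{\psi^3}^\dagger u=\partial_\psi^\dagger U_0-\mathcal L\,\partial_\psi^\dagger U_1. \tag{5}
$$

The proof is in Appendix A 2. To first order, the displacement $\phi\to\phi+\varepsilon U(\phi)\psi$ multiplies $p$ by $1+\varepsilon\partial_\psi^\dagger U$. Equation (5) thus expresses a displacement along $\psi^3$ through two displacements along $\psi$ and one time derivative.

The cube of an ultraviolet function need not be ultraviolet: three momenta $(2\pi/3,\dots,2\pi/3)$ add up to zero on the lattice. In Appendix A 2 we construct real functions $\psi$ and $h$ such that $\psi$ contains only ultraviolet modes and

$$
|\psi_x|+|h_x|\le Ce^{-c\sqrt{|x|}},\qquad \sum_x\psi_x^3\ge c,\qquad \psi^3*h=\delta_0. \tag{6}
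$$

Here $|x|$ is the lattice distance and $*$ denotes convolution. We use this $\psi$ from now on and write $\psi^{(z)}$ for its translate to $z$.

### B. Sum rule

Apply Eq. (4) with $\psi^{(z)}$ and $u=(h*\phi)_z$, and call the results $U_{0,z}$ and $U_{1,z}$. Define $v=\sum_zU_{0,z}\psi^{(z)}$, and let $q_\varepsilon$ be the distribution of $\phi+\varepsilon v(\phi)$ with $\phi\sim p$. The first-order bias of an observable $O$ in the composite chain is

$$
b_O(t)=\frac{d}{d\varepsilon}\,\mathbb E_{q_\varepsilon P_t}[O]\,\Big|_{\varepsilon=0}.
$$

**Proposition 2 (Area of the dip).** *For every $m^2$, including the critical value:*

*(i) The proposal $q_\varepsilon$ is infrared-exact and invariant under translations and $\phi\to-\phi$.*

*(ii) To first order in $\varepsilon$, its averages are those of $p\,(1+\varepsilon B)$, where $B$ is a sum of quasi-local operators with $\langle B^2\rangle\le CV$. The constant is uniform on bounded intervals of $m^2$.*

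*(iii) For every polynomial $O$ in the infrared modes, $b_O(0)=0$ and*

$$
\int_0^\infty b_O(t)\,dt=-24\lambda\,\frac{\partial\langle O\rangle}{\partial m^2}. \tag{7}
$$

The proof is in Appendix A 3. By (i) the error is absent from the infrared, and by (ii) its Fisher information per site stays bounded at criticality. Integrated over the relaxation, it still acts as the relevant coupling does.

For $O=x_0^2$, the relative area is $-24\lambda\,\partial\log\chi_0/\partial m^2$. Its integral over an interval $[m_1^2,m_2^2]$ is $24\lambda\log[\chi_0(m_1^2)/\chi_0(m_2^2)]$. This is unbounded in $L$ when $m_2^2$ lies in the symmetric phase and $m_1^2$ does not. On such an interval, no bound $|b_O(t)|\le\chi_0f(t)$ can hold with an integrable $f$ independent of $L$ and $m^2$. In particular, this ultraviolet error is not removed on an ultraviolet time scale.

### C. Long-time response

Now take $u=1$ in Eq. (4), and define

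$$
U=U_0+U_1/\tau,\qquad A(t)=\langle U\,\partial_\psi P_tX\rangle. \tag{8}
$$

The polynomial $U$ is even in $\phi$. The function $A(t)$ is the response of the total magnetization to the ultraviolet displacement $U\psi$.

**Proposition 3 (Slow response).** *In the symmetric phase, for $t\ge1$ and uniformly in $L$,*

$$
A(t)=24\lambda\Big(\sum_x\psi_x^3\Big)R(t)\,\big[1+O(t^{-1/2})\big],\qquad R(t)\ge c\,t^{-C}e^{-t/\tau}. \tag{9}
$$

The proof is in Appendices A 4 and A 5. At late times the magnetization responds to this ultraviolet displacement as it would to a displacement of the zero mode itself.

## IV. COST OF RETHERMALIZATION

### A. Slow proposals

Divide the lattice into cubes of side $\ell$, with a uniformly random offset, and give each cube an independent random sign. Let $s_z$ be the sign at site $z$. The proposal draws $\phi\sim p$ and moves it a short distance along the vector field $\sum_zs_zU_z\psi^{(z)}$. Here $U_z$ is the translate of $U$, truncated at large field values.

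The signs are stored in ultraviolet modes only. Relaxation releases them into the magnetization, where they add coherently within each cube.

**Proposition 4 (Lower bound).** *Fix couplings in the symmetric phase, $\Lambda^2<3d$ and $n\ge1$. There are constants $C,t_0,\ell_0$ with the following property. For every $\ell\ge\ell_0$ dividing $L$, with $\Omega=\ell^d$, there is a proposal $q$, invariant under translations and $\phi\to-\phi$, such that:*

*(i) $q$ is infrared-exact, and $D_{\rm KL}(q\|p)\le V(\log\Omega)^{-n}$.*

*(ii) For all $t_0\le t\le\tau\log\Omega$,*

$$
\chi_0(t)\ \ge\ \frac{\Omega\,e^{-2t/\tau}}{(\log\Omega)^C}. \tag{10}
$$

*For $\ell=L$, in addition:*

*(iii) $|G_q(k)/G_p(k)-1|\le(\log V)^{-n}$ for every mode $k$.*

*(iv) For the same times, the exact marginal test on $M$ with relaxed proposals $qP_t$ has mean acceptance rate*

$$
\alpha_M\le C\exp\!\Big[-\frac{V e^{-2t/\tau}}{(\log V)^C}\Big]. \tag{11}
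$$

*The same bound holds for $1-\mathrm{TV}$, where $\mathrm{TV}$ is the total variation distance between the distributions of $M$ under $qP_t$ and $p$.*

The proof is in Appendix A 6. The two ranges of $\ell$ limit different parts of the free-field picture.

For $\ell=L$, the required relaxation time grows with the volume at fixed correlation length. By (iv) the whole distribution of $M$ is displaced, so the bias does not come from rare configurations.

For fixed large $\ell$, the proposal is a quasi-local modification of an exact sample, with a range independent of $V$. It needs a time of at least $\frac{\tau}{2}\log\Omega-O(\log\log\Omega)$. The time scale is that of the zero mode, although the zero mode was supplied exactly.

### B. Comparison with arbitrary starts

**Proposition 5 (Upper bound).** *In the symmetric phase there is a constant $C$ such that the following holds for every initial distribution and every $t\ge1$. If $\eta_t=C\sqrt V\,t^Ce^{-t/\tau}\le1$, then $|\chi_0(t)-\chi_0|\le C\eta_t^{1/3}$.*

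The proof is in Appendix A 4. For a class of initial distributions and a fixed accuracy $\delta>0$, let $t_*$ be the earliest time after which $|\chi_0(t)/\chi_0-1|\le\delta$ for every member of the class. Propositions 4 and 5 give

$$
t_*=\frac{\tau}{2}\log V+O(\log\log V). \tag{12}
$$

This holds for the class of all initial distributions. It also holds for the much smaller class of symmetric proposals satisfying Proposition 4(i) and (iii) with $\Omega=V$. In the free field the latter class has $t_*=0$.

## V. DISCUSSION

### A. Implications for sampler assessment and design

The overlap flow below $\Lambda$, the propagator and the relative entropy per site cannot together certify that Langevin rethermalization will be short. The proposals of Proposition 4 are exact or asymptotically exact by all three measures. Adding infrared modes to the test does not help, since all of them are already correct. Exact $\mathbb Z_2$ symmetry does not help either, because the error is a symmetric mixture of two symmetry-breaking ones.

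Relaxing before the test gives the correct stationary distribution of $M$, but Eq. (11) shows its possible price. At a fixed relaxation time $t\ge t_0$, a test on a single variable can have an acceptance rate that is nearly exponentially small in $V$. Without relaxation, the same proposals are always accepted.

Our lower bound does not apply to relaxation with the infrared modes held fixed, the other remedy of Ref. [4]; see also the constrained inverse renormalization group of Ref. [11]. Such updates block the transfer for as long as the constraint is imposed.

### B. Scope of the analysis

The proofs use the Langevin generator, and we have not established the corresponding statements for HMC. The sum rule holds at every $m^2$ but is a first-order statement. Proposition 4 is nonperturbative but requires the symmetric phase, and its constants are not uniform near criticality.

The proposals are worst-case examples built from exact samples. We do not claim that trained samplers realize them. Nor do we exclude volume-independent bounds for proposals whose errors are correlated over a bounded distance $\ell$. Equation (10) shows that any such bound must grow at least as $\frac d2\tau\log\ell$, to leading order in large $\ell$.

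## VI. CONCLUSIONS

The first question has a sharp answer for Langevin updates in the symmetric phase. For any $\lambda>0$, supplying the exact distribution of all modes below a cutoff $\Lambda^2<3d$ leaves the worst-case relaxation time of the susceptibility unchanged to leading order. This remains so when the propagator is also asymptotically exact.

For the second question, Eq. (7) gives the first-order area of the dip exactly for a quasi-local ultraviolet error. It is set by the response to the bare mass, which becomes unbounded at the transition. Both results come from Eq. (5), whose left-hand side vanishes in the free theory.

## APPENDIX A: DERIVATIONS

### 1. Bounds valid at all couplings

*Order and propagation.* The difference $\Delta\phi=\phi-\phi'$ of two solutions of Eq. (2) with the same noise solves a lattice heat equation with potential

$$
m^2+4\lambda(\phi_x^2+\phi_x\phi_x'+\phi_x'^2)\ge m^2 .
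$$

By the Feynman–Kac formula, the evolution preserves the pointwise order of configurations, and

$$
0\le\frac{\partial\phi_x(t)}{\partial\phi_y(0)}\le e^{-m^2t}K_t(x,y)\le e^{Ct-|x-y|}. \tag{A1}
$$

Here $K_t$ is the transition kernel of the random walk with rate $2\kappa$ per link.

Put $g_y(t)=\partial_yP_tX$. Equation (A1) and the chain rule give

$$
0\le g_y(t)\le e^{Ct},\qquad g_y(t+s)\le e^{Cs}\sum_wK_s(y,w)\,P_sg_w(t). \tag{A2}
$$

*Moments.* Let $Y=V^{-1}\sum_xe^{\phi_x^2}$. The hopping terms in $\mathcal LY$ are controlled by $e^{\phi_x^2}\phi_y^2\le e^{\phi_x^2}\phi_x^2+e^{\phi_y^2}\phi_y^2$. With Jensen's inequality,

$$
\mathcal LY\le V^{-1}\sum_xe^{\phi_x^2}\big(C+C\phi_x^2-8\lambda\phi_x^4\big)\le C-4\lambda Y\log^2Y .
$$

The mean $y(t)$ of $Y$ thus obeys $y'\le C-4\lambda y\log^2y$. Since $\int^\infty dy/(y\log^2y)$ converges, $y(t)\le C$ for $t\ge1$, whatever the start.

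For a constant initial field, translation invariance gives this bound at each site. Any other initial field lies between two constant ones. Hence

$$
\sup_\phi P_te^{\phi_x^2}\le C\quad(t\ge1),\qquad \langle e^{\phi_x^2}\rangle\le C, \tag{A3}
$$

uniformly on bounded intervals of $m^2$.

*Response function.* The mean of $\nu$ is $V^{-1}\langle(\mathcal LX)^2\rangle=m^2+12\lambda\langle\phi_x^2\rangle\le C$. In particular $\tau\ge c$. Equation (3), translation invariance, and the inequalities of Chebyshev and Jensen give

$$
\langle g_y(t)^2\rangle=R(2t),\qquad R(t+s)\ge R(t)R(s)\ge e^{-Cs}R(t). \tag{A4}
$$

*Smoothing.* Since $\operatorname{Hess}S\ge m^2$, the reverse Poincaré inequality and Wang's Harnack inequality hold with dimension-free constants [12, Theorems 4.7.2 and 5.6.1]:

$$
|\nabla P_1f|^2\le C\,P_1f^2,\qquad |P_1f(\phi)|^j\le e^{C_H|\phi-\phi'|^2}\,P_1|f|^j(\phi')\quad(j\ge2). \tag{A5}
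$$

### 2. Transfer identity and wave packet

*Proof of Proposition 1.* The only field-dependent coefficients of $\mathcal L$ are the forces $\partial_xS$, and $\partial_\psi^3(\partial_xS)=24\lambda\psi_x^3$. Commuting $\mathcal L$ three times with $\partial_\psi$ therefore gives

$$
\partial_\psi^3\mathcal L-3\partial_\psi^2\mathcal L\partial_\psi+3\partial_\psi\mathcal L\partial_\psi^2-\mathcal L\partial_\psi^3=-24\lambda\,\partial_{\psi^3}.
$$

All these operators and their adjoints preserve polynomials, and $\mathcal L$ is symmetric. Taking adjoints and applying the result to $u$ gives Eq. (5). ∎

*Wave packet.* Choose $0<k_0<2\pi/3$ with $4d\sin^2(k_0/2)>\Lambda^2$. On $[0,2\pi]$ let

$$
\beta(k)=\exp\!\Big[-\frac1{(k-k_0)(2\pi-k_0-k)}\Big]\quad\text{for }k_0<k<2\pi-k_0,
$$

and $\beta=0$ elsewhere. Define $\psi$ on $\mathbb Z^d$ by its Fourier transform $\prod_\mu\beta(k_\mu)$. This function is real and contains only ultraviolet modes. It decays as $e^{-c\sqrt{|x|}}$ because $\beta$ is of Gevrey class two.

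The Fourier transform of $\psi^3$ is proportional to $\prod_\mu(\beta*\beta*\beta)(k_\mu)$. It is positive everywhere, since the interval $(3k_0,6\pi-3k_0)$ is longer than $2\pi$. Its reciprocal is again of Gevrey class two, so $\psi^3$ has a convolution inverse with the same type of decay.

On the torus we use the periodization of $\psi$. Cubing and periodizing commute up to $O(e^{-c\sqrt L})$ in $\ell^1$. A Neumann series then gives Eq. (6) for large $L$.

*Quasi-local polynomials.* Call a polynomial quasi-local at $z$ if its degree is bounded and, for every $r\ge0$, the absolute coefficients of the monomials reaching distance at least $r$ from $z$ sum to at most $Ce^{-c\sqrt r}$. The constant term counts as having distance zero. This class is preserved by products and by $\mathcal L$, $\partial_{\psi^{(z)}}$ and $\partial_{\psi^{(z)}}^\dagger$. It therefore contains $U_{0,z}$ and $U_{1,z}$ for both choices of $u$ in Sec. III.

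For either choice, and for $i=0,1$, put

$$
v^{(i)}=\sum_zU_{i,z}\psi^{(z)},\qquad B_i=\sum_z\partial^\dagger_{\psi^{(z)}}U_{i,z}=v^{(i)}\cdot\nabla S-\operatorname{div}v^{(i)} .
$$

Two integrations by parts, quasi-locality and Eq. (A3) give

$$
\langle B_i^2\rangle=\big\langle v^{(i)}\cdot(\operatorname{Hess}S)\,v^{(i)}\big\rangle+\sum_{x,y}\big\langle\partial_xv^{(i)}_y\,\partial_yv^{(i)}_x\big\rangle\le CV. \tag{A6}
$$

### 3. Sum rule

The field $v=v^{(0)}$ has only ultraviolet components, is translation covariant and is odd in $\phi$. This proves Proposition 2(i).

For any smooth $f$ whose gradient grows at most polynomially, the derivative of $\mathbb E_{q_\varepsilon}[f]$ at $\varepsilon=0$ is $\langle v\cdot\nabla f\rangle=\langle B_0f\rangle$. Together with Eq. (A6), this proves (ii) with $B=B_0$. By Eq. (A1) the formula applies to $f=P_tO$.

Equation (6) gives $\sum_z(h*\phi)_z(\psi^{(z)})^3=\phi$. Summing Eq. (5) over $z$ therefore yields

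$$
B_0-\mathcal LB_1=24\lambda(\phi\cdot\nabla S-V)=-12\lambda\,\mathcal L|\phi|^2 .
$$

Thus $B_0=\mathcal LF$ with $F=B_1-12\lambda|\phi|^2$, and $b_O(t)=\frac{d}{dt}\langle FP_tO\rangle$. At fixed $L$ the dynamics has a spectral gap, so

$$
\int_0^\infty b_O\,dt=-\operatorname{Cov}(F,O).
$$

Since $O$ depends only on infrared modes, $\operatorname{Cov}(B_i,O)=\langle v^{(i)}\cdot\nabla O\rangle=0$. For $i=0$ this gives $b_O(0)=0$. For $i=1$ it reduces the integral to $12\lambda\operatorname{Cov}(|\phi|^2,O)=-24\lambda\,\partial\langle O\rangle/\partial m^2$. ∎

### 4. Relaxation in the symmetric phase

By Ref. [10, Example 3.1], after a rescaling of the field, boundedness of $\chi_0$ implies the log-Sobolev inequality

$$
\operatorname{Ent}_p(f^2)\le2\tau_{\rm LS}\langle|\nabla f|^2\rangle
$$

with $\tau_{\rm LS}$ independent of $L$. We use three standard consequences [12]:

- The Poincaré inequality holds with constant $\tau_{\rm LS}$, so $\tau\le\tau_{\rm LS}$.
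- Lipschitz functions have Gaussian concentration under $p$.
- The semigroup is hypercontractive: $\|P_sf\|_{j'}\le\|f\|_j$ when $j'-1=(j-1)e^{2s/\tau_{\rm LS}}$.

*Lower bound on $R$.* For $t\ge1$ put $s=\frac12\tau_{\rm LS}\log t$. We apply Eq. (A2), translation invariance, hypercontractivity, and interpolation between $L^1$ and $L^\infty$:

$$
\|g_y(t+s)\|_2\le e^{Cs}\|g_y(t)\|_{1+1/t}\le e^{Cs}R(t)\Big[\frac{e^{Ct}}{R(t)}\Big]^{1/(t+1)}\le Ct^CR(t).
$$

The last step uses $R(t)\ge e^{-Ct}$. By Eq. (A4), it follows that $R(2t)\le Ct^CR(t)^2$. Iterating this inequality gives

$$
2^{-j}\log R(2^jt)\le\log R(t)+C(1+\log t).
$$

The left-hand side tends to $-t/\tau$ as $j\to\infty$. Therefore

$$
c\,t^{-C}e^{-t/\tau}\le R(t)\le e^{-t/\tau}\qquad(t\ge1). \tag{A7}
$$

*Uniform decay.* We next show that

$$
\sup_\phi|P_t\phi_x|\le Ct^Ce^{-t/\tau}\quad(t\ge1),\qquad \sup_\phi g_y(t)\le C(1+t)^Ce^{-t/\tau}\quad(t\ge0). \tag{A8}
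$$

By Eqs. (A2) and (A3) it suffices to treat large $t$. Since $0\le\partial_xP_s\phi_x\le g_x(s)$,

$$
\|P_t\phi_x\|_2^2=\int_{2t}^\infty\langle\partial_xP_s\phi_x\rangle\,ds\le\tau e^{-2t/\tau}.
$$

Let $Q$ be the ball of radius $C_1t$ around $x$, and put $j=2+4C_H|Q|$ and $f=P_{t-2}\phi_x$. Hypercontractivity over a time $O(\log t)$ gives $\|f\|_j\le Ct^Ce^{-t/\tau}$.

Let $\phi$ be the field at time one, from any start, so that the quantity to be bounded is the mean of $P_1f(\phi)$. Let $\phi'\sim p$ be independent, and let $\tilde\phi$ equal $\phi$ in $Q$ and $\phi'$ outside. By Eqs. (A1) and (A3),

$$
\mathbb E|P_1f(\phi)-P_1f(\tilde\phi)|\le Ce^{Ct-C_1t/2}\le Ce^{-t/\tau}
$$

for large $C_1$. The Harnack and Cauchy–Schwarz inequalities give

$$
\mathbb E|P_1f(\tilde\phi)|\le\|f\|_j\,\Big(\mathbb E\exp\Big[\frac1{|Q|}\sum_{y\in Q}(\phi_y^2+\phi_y'^2)\Big]\Big)^{1/2}\le C\|f\|_j,
$$

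where the last step uses Jensen's inequality and Eq. (A3). This proves the first bound in Eq. (A8).

For the second bound write $g_y(t)=\sum_x\partial_yP_t\phi_x$. For $|x-y|\le C_1t$, Eq. (A5) gives $\partial_yP_t\phi_x\le C\sup|P_{t-1}\phi_x|$. The remaining terms are bounded by Eq. (A1).

*Noise.* Itô's formula gives

$$
x_0(t)=(P_tx_0)(\phi(0))+\mathcal N_t. \tag{A9}
$$

Here $\mathcal N_t$ is the final value of a martingale. By Eq. (A8), its quadratic variation is at most $2\int_0^\infty\sup_\phi g_y(s)^2\,ds\le C$. It therefore has Gaussian tails, uniformly in $V$, $t$ and the start.

*Proof of Proposition 5.* Couple the given start to an equilibrium start by using the same noise. Both initial fields lie between two constant fields. Order preservation gives

$$
\mathbb E|\phi_x(t)-\phi_x'(t)|\le2\sup|P_t\phi_x| .
$$

Hence $Z=x_0(t)-x_0'(t)$ satisfies $\mathbb E|Z|\le\eta_t$. If $\eta_t\le1$, Eqs. (A8) and (A9) bound the fourth moments of both zero modes. Hölder's inequality then gives $(\mathbb EZ^2)^{1/2}\le C\eta_t^{1/3}$, and the claim follows from Cauchy–Schwarz. ∎

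### 5. Long-time response

Take $u=1$. Put $A_i(t)=\langle U_i\partial_\psi P_tX\rangle=V^{-1}\langle B_iP_tX\rangle$ and $a(t)=e^{t/\tau}A_1(t)$. Pairing Eq. (5) with $P_tX$ gives

$$
24\lambda\Big(\sum_x\psi_x^3\Big)R(t)=A_0(t)-A_1'(t)=A(t)-e^{-t/\tau}a'(t). \tag{A10}
$$

Let $\rho(t)=e^{t/\tau}R(t)$. This function is nonincreasing by Eq. (3), and $\rho(t)\ge ct^{-C}$ by Eq. (A7). We must show that $|a'(t)|\le Ct^{-1/2}\rho(t)$.

First, Eq. (A3) and quasi-locality give $\sup P_1|U_1|\le C$. Equation (A2), the symmetry of $P_1$ and Eq. (A4) then give, for $t\ge1$,

$$
\langle|U_1|\,g_y(t)\rangle\le C\sum_wK_1(y,w)\big\langle(P_1|U_1|)\,g_w(t-1)\big\rangle\le CR(t).
$$

Summing against $|\psi_y|$ yields $|a(t)|\le C\rho(t)$.

Second, the spectral measure of $X$ is supported on $\gamma\ge1/\tau$. For every integer $j\ge1$, the spectral theorem and Eq. (A6) give

$$
|a^{(j)}(t)|\le V^{-1}\|B_1\|_2\|X\|_2\,\sup_{w\ge0}w^je^{-wt}\le C_jt^{-j}.
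$$

On an interval of length $H$, the Landau–Kolmogorov inequality for $j\ge2$ reads

$$
\sup|a'|\le C_j\big(H^{-1}\sup|a|+H^{j-1}\sup|a^{(j)}|\big).
$$

Applied on $[t,t+\sqrt t]$, it gives $|a'(t)|\le C_jt^{-1/2}[\rho(t)+t^{-j/2}]$. For a large fixed $j$ we have $t^{-j/2}\le C\rho(t)$. This proves Proposition 3. ∎

### 6. Slow proposals

Let $t_0\le t\le\tau\log\Omega$. We write $f\lesssim g$ for $f\le C(\log\Omega)^Cg$. A term is *negligible* if it is smaller than every power of $1/\Omega$, uniformly in $L$.

The amplitude is $\varepsilon=(\log\Omega)^{-n'}$. The exponents hidden in $\lesssim$ do not depend on $n'$, so we may choose $n'$ larger than any fixed combination of them and of $n$.

*Construction.* Let $\theta$ be a smooth odd function with $\theta(w)=w$ for $|w|\le\log\Omega$, $|\theta|\le2\log\Omega$ and $|\theta'|+|\theta''|\le C$. Define $\tilde U_z$ by replacing each $\phi_x$ in $U_z$ with $\theta(\phi_x)$. By Eq. (A3), $\|U_z-\tilde U_z\|_1$ is negligible.

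For $s\in[-1,1]^V$, let $T_b$ be the flow for time $b$ of the vector field

$$
\tilde v=\sum_zs_z\tilde U_z\psi^{(z)} .
$$

The proposal is the distribution of $T_\varepsilon\phi$, with $\phi\sim p$ and $s$ the random cube signs.

Quasi-locality gives $|\tilde v_x|\lesssim1$ and $|\partial_y\tilde v_x|\lesssim e^{-c\sqrt{|x-y|}}$. Consider the matrix norm given by the largest row or column sum with weights $e^{c'\sqrt{|x-y|}}$, where $c'<c$. It is submultiplicative because the square root is subadditive. Grönwall's inequality in this norm gives, for $0\le b\le\varepsilon$,

$$
\Big|\frac{\partial(T_b\phi)_x}{\partial\phi_y}\Big|+\Big|\frac{\partial(T_b\phi)_x}{\partial s_y}\Big|\le Ce^{-c'\sqrt{|x-y|}},\qquad \|\nabla T_b-1\|_{\rm op}\lesssim\varepsilon. \tag{A11}
$$

*Part (i).* The flow changes only ultraviolet modes, so $q$ is infrared-exact. The random offset makes $q$ translation invariant. Since $\tilde U_z$ is even, reversing $\phi$ and $s$ together reverses $T_\varepsilon\phi$, which gives the $\mathbb Z_2$ symmetry.

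For fixed signs, a change of variables shows that the relative entropy equals

$$
\int_0^\varepsilon\big\langle(\tilde v\cdot\nabla S-\operatorname{div}\tilde v)\circ T_b\big\rangle\,db\lesssim\varepsilon V .
$$

Here we used Eq. (A3) and $|(T_b\phi-\phi)_x|\le1$. Convexity of the relative entropy extends the bound to $q$.

*Part (ii).* Fix $x$ and the signs, and put $f_b=(P_t\phi_x)\circ T_b$. Equations (A1), (A8) and (A11) give

$$
|f_b|\lesssim e^{-t/\tau},\qquad |\partial_yf_b|+|\partial f_b/\partial s_y|\le\Omega^Ce^{-c\sqrt{|x-y|}}. \tag{A12}
$$

Sites farther than $r=(\log\Omega)^3$ from $x$ thus have a negligible total influence on $f_b$. Define

$$
\mathcal DY=\sum_{|z-x|\le r}s_z\,\partial^\dagger_{\psi^{(z)}}(\tilde U_zY).
$$

Quasi-locality and Eq. (A3) give $\|\mathcal D1\|_1+\|\mathcal D^21\|_1\lesssim1$.

A flow commutes with its generator, so $df_b/db=\tilde v\cdot\nabla f_b$. For $Y=1$ and for $Y=\mathcal D1$, integration by parts therefore gives

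$$
\frac d{db}\langle Yf_b\rangle=\langle(\mathcal DY)f_b\rangle+\text{negligible}.
$$

We integrate these two equations, using $\langle f_0\rangle=0$ and Eq. (A12):

$$
\langle f_\varepsilon\rangle=\varepsilon\sum_{|z-x|\le r}s_z\big\langle\tilde U_z\,\partial_{\psi^{(z)}}P_t\phi_x\big\rangle+E_x,\qquad |E_x|\lesssim\varepsilon^2e^{-t/\tau}. \tag{A13}
$$

The negligible terms have been absorbed in $E_x$, which is possible since $e^{-t/\tau}\ge1/\Omega$. Note that the nonlinear remainder carries the same exponential factor as the linear term.

Now fix the offset and a cube $\mathcal C$ with sign $s_{\mathcal C}$. Multiply Eq. (A13) by $s_{\mathcal C}$, average over the signs, and sum over the $O(\Omega)$ sites $x$ within distance $r$ of $\mathcal C$. Only the terms with $z\in\mathcal C$ survive in the linear part. Each of them contributes $\varepsilon A(t)$, up to a negligible error.

For the remaining sites, Eq. (A12) shows that flipping $s_{\mathcal C}$ changes the sum of their means by a negligible amount. Hence

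$$
\big|\mathbb E[s_{\mathcal C}X(t)]-\varepsilon\Omega A(t)\big|\lesssim\varepsilon^2\Omega\,e^{-t/\tau}.
$$

For large $t_0$, Proposition 3 gives $e^{-t/\tau}\lesssim A(t)$. With $n'$ and $\ell_0$ large, we conclude that

$$
\mathbb E[s_{\mathcal C}X(t)]\ge\tfrac12\,\varepsilon\,\Omega A(t). \tag{A14}
$$

The $V/\Omega$ cube signs are orthonormal random variables. Bessel's inequality gives

$$
\chi_0(t)\ge V^{-1}\sum_{\mathcal C}\big(\mathbb E[s_{\mathcal C}X(t)]\big)^2\ge\tfrac14\,\varepsilon^2\Omega A(t)^2
$$

for every offset. This proves Eq. (10).

*Part (iii).* Let $\ell=L$ and condition on the single sign. The displacement $T_\varepsilon\phi-\phi$ has a translation-invariant distribution and no zero mode, so its mean vanishes. By the Poincaré inequality and Eq. (A11), each of its Fourier modes has $L^2$ norm $\lesssim\varepsilon$. Thus

$$
|G_q(k)^{1/2}-G_p(k)^{1/2}|\lesssim\varepsilon .
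$$

Moreover,

$$
1=\langle x_k\,\partial S/\partial x_k\rangle^2\le G_p(k)\,\langle\partial^2S/\partial x_k^2\rangle\le CG_p(k).
$$

The relative error of the propagator is therefore $\lesssim\varepsilon$.

*Part (iv).* Given the sign $s=\pm1$, symmetry and Eq. (A14) show that $x_0(t)$ has mean $s\mu$, with $\mu\ge\frac12\varepsilon\sqrt VA(t)$.

By Eqs. (A8) and (A11), $(P_tx_0)\circ T_\varepsilon$ has a bounded Lipschitz constant. Gaussian concentration and Eq. (A9) then show that the event $\mathcal E=\{|x_0|\le\mu/2\}$ satisfies

$$
qP_t(\mathcal E)+p(\mathcal E^c)\le Ce^{-c\mu^2}.
$$

The left-hand side bounds $1-\mathrm{TV}$. It also bounds the acceptance rate [4]

$$
\alpha_M=\iint\min\big[p_M(w)\,q_M(w'),\ q_M(w)\,p_M(w')\big]\,dw\,dw',
$$

where $q_M$ is the marginal of $qP_t$. Indeed, we may bound the minimum by its second entry when $w$ corresponds to $\mathcal E$, and by its first entry otherwise. This proves Eq. (11). ∎
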